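# What degree-based goodness-of-fit tests can detect: independent and exchangeable random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degrees of a network are often used to check a random graph model. We determine which departures from a dense model can be detected by some test based on the degree sequence of one graph. For independent edges, the answer depends only on the means and variances of the degrees. For exchangeable graphs, we classify the piecewise smooth graphons in which a node is identified by its expected degree. Two such graphons have either contiguous or asymptotically singular degree sequences, and three explicit invariants decide which. In this class, a model admits a degree-based test consistent against every other graphon if and only if it is a stochastic block model. For block models with distinct expected degrees and unknown parameters, we give a degree-based test that has a chi-square limit and is consistent against every graphon outside the family. Finally, we characterize the degree distributions for which the degree sequence alone reveals degree correlations.

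**Keywords:** contiguity; degree sequence; goodness-of-fit; graphon; stochastic block model.

## 1 Introduction

The degree sequence is the cheapest summary of a network, and sometimes the only one available. Ouadah, Robin and Latouche (2020) used it to test heterogeneous random graph models through one statistic, the degree mean square. They pointed out that this statistic may miss some alternatives, and they left open the case of a null graphon that has to be estimated. Behind both points lies a more basic question: which departures from a model can be detected from the degrees at all?

For a graphon model, the law of each degree is determined by the distribution $\nu$ of the expected degrees. It is therefore natural to guess that the degrees can test $\nu$ and nothing else. This guess is wrong. The sampling error of the latent variables shifts all degrees in a way that depends on the whole graphon. Where $\nu$ is irregular, the shift can be measured and compared with the prediction of the model. We obtain four results.

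1. For independent edges, the degree sequence is contiguous to a vector of independent Gaussian variables. This gives an exact criterion for consistent testing (Theorem 1 and Corollary 1).
2. For piecewise smooth canonical graphons, we give the complete list of what the degrees detect (Theorem 2).
3. The stochastic block model with distinct expected degrees and unknown parameters can be tested from the degrees against every graphon (Theorem 3). In the class of Theorem 2, only block models can be tested against every graphon (Corollary 2).
4. The expected degree distribution model can be tested against all degree correlations if and only if $\nu$ dominates no positive multiple of Lebesgue measure on an interval (Theorem 4).

We use the following notation and models. The graph has $n$ nodes, edge indicators $Y_{ij}$ and degrees $D=(D_1,\dots,D_n)$. Under $HER(\mathbf p)$, the edges are independent with probabilities $p_{ij}$. Under $EG(\Phi)$, latent variables $U_i$ are drawn independently from a standard probability space $(\Omega,\lambda)$, and the edges are then independent with probabilities $\Phi(U_i,U_j)$. The graphon $\Phi$ is symmetric and measurable, and every such model can be realized with uniform variables on $[0,1]$. Put
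$$d(u)=\int\Phi(u,\cdot)\,d\lambda,\qquad \sigma^2(u)=\int\Phi(u,\cdot)\,(1-\Phi(u,\cdot))\,d\lambda .$$
The *degree law* $\nu$ is the law of $d(U_1)$. With $\lambda_n$ the empirical law of the $U_i$, we write
$$\mathbb G_ng=\sqrt n\int g\,d(\lambda_n-\lambda),\qquad G_n(u)=\mathbb G_n\Phi(u,\cdot).$$

We write $P_n\lhd Q_n$ if $Q_n(A_n)\to0$ implies $P_n(A_n)\to0$. If this holds in both directions, the laws are *contiguous* and we write $P_n\bowtie Q_n$. No test of asymptotic level less than 1 is then consistent. The laws are *separated* if some test has both error probabilities tending to 0. A *degree-based test* is any, possibly randomized, test that depends only on $D$.

Earlier work on degrees in graphon models concerns particular statistics. Bickel, Chen and Levina (2011) proved convergence of the empirical degree distribution. Its fluctuations were obtained by Delmas, Dhersin and Sciauveau (2021) and, for sparse graphs, by Lunde and Lahiri (2026). Bhattacharya, Chatterjee and Janson (2023) found non-Gaussian limits for subgraph counts under regular graphons. Known tests of the Erdős–Rényi model against all graphons use 4-cycles (Fang and Röllin, 2015; Grübel, 2026), and standard block model tests use the adjacency matrix (Lei, 2016; Zhang and Amini, 2023). Dan (2026) showed that tree counts have no power against balanced two-block perturbations of size $n^{-1/2}$; our graphon alternatives are fixed. For the Erdős–Rényi model, the comparison of the whole degree sequence with independent variables is due to McKay and Wormald (1997) and Liebenau and Wormald (2024). We know of no earlier classification of graphons by the joint law of their degrees.

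Section 2 treats independent models and Section 3 exchangeable ones. Auxiliary proofs are in the Appendix. All results are asymptotic and concern dense graphs.

## 2 Independent random graph models

**Assumption 1.** The matrix $\mathbf p$ may depend arbitrarily on $n$, and $c\le p_{ij}\le1-c$ for all $i\ne j$ and a fixed $c>0$.

Put $v_{ij}=p_{ij}(1-p_{ij})$ and $\kappa_{ij}=v_{ij}(1-2p_{ij})$, with zero diagonal. The mean and variance of $D_i$ are $\mu_i=\sum_{j\neq i}p_{ij}$ and $V_i=\sum_jv_{ij}$.

### 2.1 Asymptotic normality

The degrees are integers with even sum. Every $y\in\mathbb R^n$ can be written uniquely as $y=k+b$, where $k$ is an integer vector with even sum and $b\in\mathcal Q=[-1,1)\times[-\frac12,\frac12)^{n-1}$. Let $\widetilde D$ be $D$ plus an independent uniform point of $\mathcal Q$. Observing $\widetilde D$ is equivalent to observing $D$.

We compare $\widetilde D$ with a Gaussian vector by exponential tilting and the following local estimate. It is proved in Appendix A.1 by the Fourier method of McKay and Wormald (1990). Sharper formulas for special matrices $\mathbf p$ are given by Barvinok and Hartigan (2013) and Isaev and McKay (2025).

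**Lemma 1.** *Under Assumption 1, let $k\in\mathbb Z^n$ have even sum and satisfy $\|k-\mu\|\le M\sqrt n$. For $n\ge n_0(c,M)$, the quantity $\mathbb P(D=k)\prod_i(2\pi V_i)^{1/2}$ lies between two positive constants that depend only on $c$ and $M$.*

**Theorem 1.** *Under $HER(\mathbf p)$ and Assumption 1,*
$$\mathcal L(\widetilde D)\ \bowtie\ \bigotimes_{i=1}^n\mathcal N(\mu_i,V_i).$$

*Proof.* For $y=k+b$, put $\theta_i=(y_i-\mu_i)/V_i$ and define $\mathbf q$ by $\operatorname{logit}q_{ij}=\operatorname{logit}p_{ij}+\theta_i+\theta_j$. With $\Lambda(\theta)=\log\mathbb E_{\mathbf p}e^{\langle\theta,D-\mu\rangle}$, the density of $\widetilde D$ at $y$ is
$$\tfrac12\exp\{\Lambda(\theta)-\langle\theta,k-\mu\rangle\}\,\mathbb P_{\mathbf q}(D=k).\tag{1}$$
Consider the six functions of $y$
$$A_1=n\sum_i\theta_i^4,\qquad A_2=\frac1n\sum_i\Big(\sum_jv_{ij}\theta_j\Big)^2,\qquad A_3=\sum_{i,j}\frac{\kappa_{ij}(\theta_i+\theta_j)}{V_i},$$
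$$A_4=\sum_{i<j}v_{ij}\theta_i\theta_j,\qquad A_5=\sum_{i<j}\kappa_{ij}(\theta_i+\theta_j)^3,\qquad A_6=\langle\theta,b\rangle .$$
Suppose that they are bounded. Then $\|\theta\|_\infty\to0$ and $\|\theta\|^4\le A_1$. Taylor expansion gives
$$\Lambda(\theta)-\langle\theta,k-\mu\rangle=-\tfrac12\sum_iV_i\theta_i^2+A_4+\tfrac16A_5+A_6+O(A_1),$$
$$\mu_i(\mathbf q)-k_i=b_i+\sum_jv_{ij}\theta_j+O(n\theta_i^2+\|\theta\|^2),\qquad \sum_i\log\frac{V_i(\mathbf q)}{V_i}=A_3+O(\|\theta\|^2).$$
In particular $\|\mu(\mathbf q)-k\|^2=O(n)$, so Lemma 1 applies to $\mathbf q$. Hence (1) is within constant factors of the Gaussian density. It remains to show that $A_1,\dots,A_6$ are tight under both laws.

Under either law, $\mathbb E\theta=0$ and $\operatorname{Cov}\theta\preceq(C/n)I$. Moreover $\mathbb E\theta_i^4$, $\mathbb E\theta_i\theta_j$ and $\mathbb E(\theta_i+\theta_j)^3$ are $O(n^{-2})$ for $i\ne j$. This settles $A_1,A_2,A_3$ and bounds the means of $A_4,A_5$. For $A=A_4$ or $A_5$,
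$$\operatorname{Var}A\le Cn^{-1}\mathbb E\|\nabla_\theta A\|^2+C\le C'(1+\mathbb EA_1+\mathbb EA_2).$$
For the Gaussian law, the first step is the Poincaré inequality. For $\widetilde D$ it is the Efron–Stein inequality: each underlying variable moves at most two coordinates of $\theta$ by $O(1/n)$, each coordinate depends on $n$ variables, and the second derivatives of $A$ are $O(n)$.

Finally, under the law of $\widetilde D$ we have $A_6=\sum_i(D_i-\mu_i)b_i/V_i+O(1)$, which has bounded second moment. Under the Gaussian law, each term $\theta_ib_i$ has second moment $O(1/n)$, and the terms with $i\ge2$ are independent. Their means are $O(1/n)$ by integration by parts, since $y_i\mapsto b_i$ has a bounded primitive. ∎

### 2.2 Test and power

For two families of means and variances, put
$$\delta_n^2=\frac1n\sum_i(\mu_i-\mu_i^0)^2+\frac1{n^2}\sum_i(V_i-V_i^0)^2 .\tag{2}$$

**Corollary 1.** *Let $\mathbf p$ and $\mathbf p^0$ satisfy Assumption 1. Their degree sequences are contiguous if $\delta_n=O(1)$, and separated if $\delta_n\to\infty$.*

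*Proof.* For products of Gaussian laws with variances of order $n$, both Kullback–Leibler divergences and minus the logarithm of the Hellinger affinity are within constant factors of $\delta_n^2$. A bounded divergence gives $P\lhd Q$, since $P(A)\log(1/Q(A))\le KL(P,Q)+\log2$. A vanishing affinity gives separation. Both properties transfer to the degrees by Theorem 1. ∎

## 3 Exchangeable random graph models

A graphon is *canonical* if the expected degree can serve as the latent variable, as in Bickel and Chen (2009). Our classification concerns the following class. Smooth means $C^\infty$ up to the boundary, and derivatives at isolated points are taken to be 0.

**Assumption 2.** The space $\Omega\subset[0,1]$ is a finite union of pairwise disjoint compact intervals and points. The measure $\lambda$ charges each isolated point and has a smooth positive density $f$ on each interval. The graphon is smooth, takes values in $(0,1)$, and satisfies $d(x)=x$, so that $\lambda=\nu$.

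After the change of variable $x=d(u)$, this covers every smooth $\Phi:[0,1]^2\to(0,1)$ with $d'>0$. It also covers the following two models.

* **SBM.** The stochastic block model has proportions $w_k>0$ and connection probabilities $\pi_{kl}$. Let $\mathcal B_K$ be the family of $K$-block models whose expected degrees $d_k=\sum_lw_l\pi_{kl}$ are distinct. Its members satisfy Assumption 2 when $0<\pi_{kl}<1$.
* **EDD.** The expected degree distribution model is $\Phi(x,y)=xy/m_1$, where $m_r=\int x^r\,d\nu$. It satisfies Assumption 2 when $\nu$ is as above and $0<\Phi<1$.

### 3.1 Asymptotic normality and contiguity

We first pass from conditional to unconditional statements.

**Lemma 2.** *Let $P_{n,\omega}$ and $Q_{n,\omega}$ be laws indexed by a random $\omega$, and let $\mathcal E_{n,M}$ be events with $\lim_M\liminf_n\mathbb P(\mathcal E_{n,M})=1$. Suppose that $P_{n,\omega_n}\lhd Q_{n,\omega_n}$ for every $M$ and every sequence $\omega_n\in\mathcal E_{n,M}$. Then $\mathbb EP_{n,\omega}\lhd\mathbb EQ_{n,\omega}$.*

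*Proof.* If $\mathbb EQ_{n,\omega}(A_n)=\epsilon_n\to0$, then $Q_{n,\omega}(A_n)\le\sqrt{\epsilon_n}$ with probability tending to 1. The supremum of $P_{n,\omega}(A_n)$ over those $\omega\in\mathcal E_{n,M}$ tends to 0 by hypothesis. Let $M\to\infty$. ∎

For a positive function $\tau$, let $\mathsf N(\Phi,\tau)$ be the law of the vector
$$y_i=\sum_{j=1}^n\Phi(U_i,U_j)+\sqrt{n\tau(U_i)}\,\xi_i,\qquad1\le i\le n,$$
where the $\xi_i$ are standard normal, independent of each other and of $U$.

**Lemma 3.** *If $c\le\Phi\le1-c$, then $\mathcal L(\widetilde D)\bowtie\mathsf N(\Phi,\sigma^2)$ under $EG(\Phi)$.*

*Proof.* Apply Theorem 1 given $U$. Replacing $\mu_i$ and $V_i$ by $\sum_j\Phi(U_i,U_j)$ and $n\sigma^2(U_i)$ gives $\mathbb E\delta_n^2=O(1)$ in (2). Conclude by the proof of Corollary 1 and Lemma 2. ∎

All our negative results for graphons follow from the next proposition, which needs a slightly more general latent space. Let $\Omega$ be a finite disjoint union of copies of compact subintervals of $[0,1]$, possibly reduced to points. Each component is either *free*, with a smooth positive density $f$, or *frozen*, with an arbitrary measure. Let $S$ consist of the frozen components and the endpoints of the free ones. Under Assumption 2, $S$ is the finite set of isolated points and endpoints.

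Let $C_0$ be the space of continuous functions on $\Omega$ that vanish on $S$. For a smooth kernel $\Gamma$, define the compact operator
$$\mathcal K_\Gamma h(u)=\int\partial_2\Gamma(u,v)\,h(v)\,\lambda(dv).$$
We use the following observation several times. If $v\mapsto R(\cdot,v)$ is a smooth map into $C_0$ and $(I+\mathcal K_\Gamma)R(\cdot,v)$ is a smooth kernel, then $R$ is a smooth kernel.

**Proposition 1.** *Let $\Phi^0,\Phi^1$ be smooth graphons on such a space, with values in $(0,1)$, degree function $d(x)=x$, and $\sigma_0^2=\sigma_1^2$ on $S$. Suppose that a smooth kernel $H$ satisfies:*

*(a) $H(\cdot,v)\in C_0$ for all $v$, and $\int H(\cdot,v)\,\lambda(dv)=0$;*

*(b) $(\Phi^1-\Phi^0)(\cdot,v)=(I+\mathcal K_{\Phi^0})H(\cdot,v)$ for all $v$;*

*(c) $I+\mathcal K_H$ is injective on $C_0$.*

*Then the degree sequences under $EG(\Phi^0)$ and $EG(\Phi^1)$ are contiguous.*

The proof hides the difference between the models in two small motions of the latent variables. The second is a finite-sample analogue of the change of variables of Ramer (1974).

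*Proof.* Put $\tau=\min(\sigma_0^2,\sigma_1^2)$. By Lemma 3, it suffices to show that
$$\mathsf N(\Phi^0,\sigma_0^2)\bowtie\mathsf N(\Phi^0,\tau)\bowtie\mathsf N(\Phi^1,\tau)\bowtie\mathsf N(\Phi^1,\sigma_1^2).$$

*Step 1: the two outer relations.* Let $\Phi$ be either graphon and $a=\sigma^2-\tau$. This function is nonnegative, $L$-Lipschitz for some $L$, and zero on $S$. Take further independent standard normal variables $\eta_i$ and put $U_i^*=U_i+\eta_i\sqrt{a(U_i)/n}$. We construct a function $U_i'$ of $(U_i,\eta_i)$, with law $\lambda$ and in the same component as $U_i$, such that
$$|U_i'-U_i^*|\le C(1+\eta_i^2)/n.\tag{3}$$

On frozen components take $U_i'=U_i$. On a free interval, let $F$ and $F^*$ be the conditional distribution functions of $U_i$ and $U_i^*$. Both are continuous. Extend $a$ by zero outside the interval, and extend $f$ to a bounded Lipschitz function.

Fix $x\in\mathbb R$ and condition on $\epsilon=|\eta_i|/\sqrt n$. A point $x\pm r$ moving towards $x$ reaches it if and only if $r^2\le\epsilon^2a(x\pm r)$. This holds for $r\le\epsilon\sqrt{a(x)}-L\epsilon^2$ and fails for $r>\epsilon\sqrt{a(x)}+L\epsilon^2$. The masses crossing $x$ in the two directions therefore differ by $O(\epsilon^2)$, so $\|F^*-F\|_\infty\le C/n$. Also, $U_i^*$ leaves the interval by at most $\sup_r(\epsilon\sqrt{Lr}-r)=L\epsilon^2/4$. Since $f$ is bounded below on the interval, $U_i'=F^{-1}(F^*(U_i^*))$ satisfies (3).

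Given $(U_i,\eta_i)$, the variables $\Phi(U_i',U_j')-\Phi(U_i,U_j)$, $j\ne i$, are independent with mean $U_i'-U_i$. Their unconditional second moments are $O(1/n)$. By (3),
$$\mathbb E\Big(\sum_j\Phi(U_i',U_j')-\sum_j\Phi(U_i,U_j)-\sqrt{na(U_i)}\,\eta_i\Big)^2=O(1).$$
Moreover $\mathbb E(\tau(U_i')-\tau(U_i))^2=O(1/n)$. Generate $\mathsf N(\Phi,\tau)$ from $U'$, and generate $\mathsf N(\Phi,\tau+a)$ from $U$ with noise $\sqrt{na(U_i)}\,\eta_i+\sqrt{n\tau(U_i)}\,\xi_i$. Given $(U,\eta)$, these are product Gaussian laws with $\mathbb E\delta_n^2=O(1)$. Lemma 2 gives contiguity.

*Step 2: reduction of the middle relation.* Differentiating (b) in $v$ gives
$$I+\mathcal K_{\Phi^1}=(I+\mathcal K_{\Phi^0})(I+\mathcal K_H)\quad\text{on }C_0.\tag{4}$$
By the Fredholm alternative, $I+\mathcal K_H$ is invertible on $C_0$. The kernel $\widetilde H=-(I+\mathcal K_H)^{-1}H$ satisfies (a)–(c) with the graphons exchanged, because of (4) and $I+\mathcal K_{\widetilde H}=(I+\mathcal K_H)^{-1}$. It is thus enough to prove $\mathsf N(\Phi^1,\tau)\lhd\mathsf N(\Phi^0,\tau)$.

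Let $\mathcal E_M$ be the event that $|\lambda_n(J)-\lambda(J)|\le M/\sqrt n$ for every subinterval $J$ of every component. Its probability tends to 1 as $M\to\infty$, uniformly in $n$. From now on, constants may depend on $M$. On $\mathcal E_M$, integration by parts gives
$$\Big|\int g\,d(\lambda_n-\lambda)\Big|\le C\|g\|_{C^1}\,n^{-1/2}\quad\text{for all }g.\tag{5}$$

Put $h(u)=n^{-1}\sum_jH(u,U_j)$ and, in the rest of the proof, $U_i'=U_i+h(U_i)$. By (a) and (5), $\|h\|_{C^2}=O(n^{-1/2})$ on $\mathcal E_M$. Since $h$ vanishes on $S$, the map $u\mapsto u+h(u)$ preserves each component for large $n$. Taylor's formula, (5), the identity $d'=1$ and (b) give, uniformly in $i$,
$$\sum_j\Phi^0(U_i',U_j')=\sum_j\Phi^0(U_i,U_j)+n\,(I+\mathcal K_{\Phi^0})h(U_i)+O(1)=\sum_j\Phi^1(U_i,U_j)+O(1).\tag{6}$$

*Step 3: the law of $U'$.* We claim that, for every measurable $A$ and large $n$,
$$\mathbb P(\mathcal E_M,\ U'\in A)\le C\lambda^{\otimes n}(A).\tag{7}$$
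Fix the component of each $U_i$ and the values of the frozen ones. In the free coordinates, the map $U\mapsto U'$ has Jacobian matrix $B+N$, where
$$B=\operatorname{diag}(1+h'(U_i)),\qquad N_{ij}=n^{-1}\partial_2H(U_i,U_j).$$
Let $R(\cdot,v)=(I+\mathcal K_H)^{-1}\partial_2H(\cdot,v)$, a smooth kernel, and $\widehat R_{ij}=R(U_i,U_j)/n$. By (5), the entries of $N-\widehat R-N\widehat R$ are $O(n^{-3/2})$. Therefore
$$B^{-1}(B+N)(I-\widehat R)=I+E,\qquad\max_{i,j}|E_{ij}|=O(n^{-3/2}).$$
The trace and the Frobenius norm of $E$ tend to 0, so $\det(I+E)\to1$. Hadamard's inequality gives $|\det(I-\widehat R)|\le C$. Hence
$$|\det(B+N)|\ge C^{-1}\det B,\qquad\|(B+N)^{-1}\|_{\infty\to\infty}\le C.$$

The map is injective on $\mathcal E_M$. Indeed, two points of $\mathcal E_M$ with the same image are at sup-distance $\rho=O(n^{-1/2})$. The second derivative of the map is bounded in the sup norm, so the last bound gives $\rho\le C\rho^2$, and $\rho=0$.

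Finally, the function $(hf)'/f$ has $\lambda$-integral zero, because $h$ vanishes on $S$. By (5),
$$\sum_i\log\frac{f(U_i')(1+h'(U_i))}{f(U_i)}=\sum_i\frac{(hf)'}{f}(U_i)+O(1)=O(1),$$
where the sums run over the free coordinates. The change of variables formula now gives (7).

*Step 4: conclusion.* Let $Q^k_U$ be the conditional law, given $U$, in the model $\mathsf N(\Phi^k,\tau)$. If $\mathbb EQ_U^0(A_n)\to0$, then $\mathbb E[1_{\mathcal E_M}Q^0_{U'}(A_n)]\to0$ by (7). On $\mathcal E_M$, the distance (2) between $Q_U^1$ and $Q^0_{U'}$ is bounded, by (6) and because $\tau$ is Lipschitz. As in Lemma 2, $\mathbb E[1_{\mathcal E_M}Q_U^1(A_n)]\to0$. Let $M\to\infty$. ∎

### 3.2 Test and power

Let $\Phi$ satisfy Assumption 2. For a smooth function $\psi$ on $\Omega$ and $\gamma\in\mathbb R^S$, put
$$L_\Phi(\psi,\gamma)(y)=\psi(y)+\int\psi'(x)\,\Phi(x,y)\,\nu(dx)+\sum_{s\in S}\gamma_s\Phi(s,y),$$
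and let $\mathcal Z(\Phi)=\{(\psi,\gamma):L_\Phi(\psi,\gamma)=0\}$. As the proof below shows, this space is finite-dimensional. It lists the linear relations that the model imposes between the fluctuations of smooth degree statistics and the shifts of the degree histogram at the points of $S$.

**Theorem 2.** *Let $\Phi^0$ and $\Phi^1$ satisfy Assumption 2. Their degree sequences are contiguous if*
$$\text{(i) }\nu_0=\nu_1,\qquad\text{(ii) }\sigma_0^2=\sigma_1^2\text{ on }S,\qquad\text{(iii) }\mathcal Z(\Phi^0)=\mathcal Z(\Phi^1).$$
*If any of these conditions fails, they are separated.*

*Proof. Separation.* By Lemma 3 we may work under $\mathsf N(\Phi,\sigma^2)$. There we observe
$$x_i=y_i/n=U_i+n^{-1/2}\big(G_n(U_i)+\sigma(U_i)\xi_i\big),\qquad\|G_n\|_{C^1}=O_P(1).\tag{8}$$
The empirical law of the $x_i$ converges to $\nu$, which settles the case where (i) fails. Assume (i).

We estimate $G_n(s)$ and $\sigma^2(s)$ for $s\in S$. Put $z_i=\sqrt n(x_i-s)$ and $\chi_t(z)=e^{-(z-t)^2/2}$ for $t\in\{-1,0,1\}$. For $\xi$ standard normal, let
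$$\beta_t(g,v)=\mathbb E\chi_t(g+\sqrt v\,\xi)=(1+v)^{-1/2}\exp\Big(-\frac{(g-t)^2}{2(1+v)}\Big).$$
According as $s$ is an isolated point, a left endpoint or a right endpoint, define $\widehat\beta_t$ as
$$\frac{\sum_i\chi_t(z_i)}{n\,\nu\{s\}},\qquad-\frac{\sum_i\chi_t'(z_i)}{\sqrt n\,f(s)},\qquad\frac{\sum_i\chi_t'(z_i)}{\sqrt n\,f(s)}.$$
We claim that $\widehat\beta_t=\beta_t(G_n(s),\sigma^2(s))+o_P(1)$. At an isolated point this is the law of large numbers given $U$.

Consider a left endpoint; the other case is symmetric. With probability tending to 1, $\max_i|\xi_i|$ and $\|G_n\|_{C^1}$ are at most $\log n$. The terms with $|U_i-s|>3n^{-1/2}\log n$ are then negligible. There are $O_P(\sqrt n\log n)$ other terms, and each changes by $O(n^{-1/2}\log^2n)$ when $G_n(U_i),\sigma(U_i)$ are replaced by $G_n(s),\sigma(s)$. So we may study
$$W_n(g)=n^{-1/2}\sum_i\chi_t'\big(\sqrt n(U_i-s)+g+\sigma(s)\xi_i\big)$$
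at $g=G_n(s)$. Both $W_n(g)$ and $W_n'(g)$ have variance $O(n^{-1/2})$. Hence $W_n$ converges in probability, locally uniformly, to the limit of its mean, which is
$$f(s)\int_0^\infty\mathbb E\chi_t'(r+g+\sigma(s)\xi)\,dr=-f(s)\,\beta_t(g,\sigma^2(s)).$$
This proves the claim.

We have $\log(\beta_1\beta_{-1}/\beta_0^2)=-1/(1+v)$ and $\log(\beta_1/\beta_{-1})=2g/(1+v)$. We thus obtain a consistent estimator of $\sigma^2(s)$, which settles the case where (ii) fails. We also obtain a statistic $\widehat G(s)=G_n(s)+o_P(1)$.

Now suppose that $(\psi,\gamma)$ lies in $\mathcal Z(\Phi^0)$ but not in $\mathcal Z(\Phi^1)$; the other case is symmetric. Extend $\psi$ to a smooth compactly supported function on $\mathbb R$ with zero derivative at the isolated points. Taylor expansion in (8), together with (5), gives
$$Z_n:=n^{-1/2}\sum_i\Big(\psi(x_i)-\int\psi\,d\nu\Big)+\sum_{s\in S}\gamma_s\widehat G(s)=\mathbb G_nL_\Phi(\psi,\gamma)+o_P(1).$$
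Under $\Phi^0$, $Z_n\to0$ in probability. The function $L_{\Phi^1}(\psi,\gamma)$ is nonzero and has the same integral as $L_{\Phi^0}(\psi,\gamma)$, namely 0. So under $\Phi^1$, $Z_n$ has a nondegenerate normal limit. The test $|Z_n|>\epsilon_n$ separates the models when $\epsilon_n\to0$ slowly enough.

*Contiguity.* Assume (i)–(iii). We construct the kernel $H$ of Proposition 1. The operator $A_k=I+\mathcal K_{\Phi^k}:C_0\to C(\Omega)$ is a compact perturbation of the inclusion, so it is Fredholm of index $-|S|$.

For a signed measure $\ell$, put $\psi(y)=-\int\Phi^k(x,y)\,\ell(dx)$. Then $\int A_kh\,d\ell=\int h\,d\ell-\int h\psi'\,d\nu$. This vanishes for all $h\in C_0$ exactly when $\ell-\psi'\nu$ is supported on $S$. Consequently
$$(\psi,\gamma)\longmapsto\ell=\psi'\nu+\sum_{s\in S}\gamma_s\delta_s$$
is a bijection from $\mathcal Z(\Phi^k)$ onto the annihilator of the range of $A_k$. In particular,
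$$\dim\mathcal Z(\Phi^k)=|S|+\dim\ker A_k.\tag{9}$$

By (iii), $A_0$ and $A_1$ have the same closed range $\mathcal R$, and their kernels have the same dimension. Every $\ell$ annihilating $\mathcal R$ satisfies $\int(\Phi^1-\Phi^0)(x,v)\,\ell(dx)=\psi(v)-\psi(v)=0$. Hence $(\Phi^1-\Phi^0)(\cdot,v)\in\mathcal R$ for all $v$. Applying a bounded right inverse of $A_0$ on $\mathcal R$ gives a smooth kernel $H_*$ that satisfies (a) and (b).

It remains to obtain (c). Let $(e_l)$ be a basis of $\ker A_0$, and $(\tilde e_l)$ a basis of $\ker A_1$ that is orthonormal in $L^2(\nu)$. These functions are smooth. Choose smooth $g_l$ with $g_l'=\tilde e_l$ and $\int g_l\,d\nu=0$, and put
$$H(u,v)=H_*(u,v)+t\sum_le_l(u)g_l(v).$$
Conditions (a) and (b) still hold, and so does (4). Thus $I+\mathcal K_H$ maps $\ker A_1$ into $\ker A_0$, and its own kernel lies in $\ker A_1$. In the chosen bases, its restriction to $\ker A_1$ is a fixed matrix plus $tI$. This is invertible for large $t$, which gives (c). ∎

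#### Particular cases: SBM and EDD

For an SBM, $\mathcal Z(\Phi)=\{(-\pi\gamma,\gamma):\gamma\in\mathbb R^K\}$ determines $\pi$. Any two different block models satisfying Assumption 2 are therefore separated by their degrees, even if they have the same degree law.

For the EDD graphon $\Phi^0$ on an interval $[a,b]$, the space $\mathcal Z(\Phi^0)$ consists of the pairs with
$$\psi(y)=-\frac{\gamma_aa+\gamma_bb}{2m_1}\,y .$$
Let $\Phi$ satisfy Assumption 2 with the same degree law. For these pairs, $L_\Phi(\psi,\gamma)=\sum_s\gamma_s(\Phi-\Phi^0)(s,\cdot)$. By (9), the two degree sequences are contiguous if and only if the extreme rows $\Phi(a,\cdot)$ and $\Phi(b,\cdot)$ are those of $\Phi^0$ and $I+\mathcal K_\Phi$ is injective on $C_0$. The last condition holds in a $C^1$ neighbourhood of $\Phi^0$, since $\mathcal K_{\Phi^0}$ is a projection. Near a smooth EDD model, the degrees thus test exactly the degree law and the two extreme rows.

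### 3.3 Plug-in test for the stochastic block model

We now test the composite hypothesis $\Phi\in\mathcal B_K$ against all graphons, with no regularity assumption on the alternative.

Sort the degrees, and cut the list at each gap larger than $n^{3/4}$. Grouping by gaps is due to Channarond, Daudin and Robin (2012). Put $T_n=\infty$ unless this gives exactly $K$ groups, each with range in $(0,n^{3/4}]$. In that case, let $n_k$ be the size of group $k$ and $\widehat\kappa_{r,k}$ the $r$-th cumulant of the empirical law of its degrees, and put
$$T_n=\sum_{k=1}^Kn_k\left(\frac{\widehat\kappa_{4,k}^{\,2}}{24\,\widehat\kappa_{2,k}^{\,4}}+\frac{\widehat\kappa_{5,k}^{\,2}}{120\,\widehat\kappa_{2,k}^{\,5}}\right).$$
This is a moment test of normality within each group. The third cumulant is omitted because its limiting mean depends on the unknown parameters.

**Theorem 3.** *Under any model of $\mathcal B_K$ with $0<\pi_{kl}<1$, $T_n$ converges in distribution to $\chi^2_{2K}$. Under any graphon that does not define a model of $\mathcal B_K$, $T_n\to\infty$ in probability.*

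Consistency rests on the following rigidity property.

**Lemma 4.** *Let $X$ be a random vector in a separable Hilbert space, with $\|X\|$ constant. If the fourth and fifth cumulants of $\langle X,z\rangle$ vanish for every $z$, then $X$ is almost surely constant.*

*Proof.* Take coordinates $X_a$ in an orthonormal basis that diagonalizes the covariance. Write $v_a=\operatorname{Var}X_a$, and $\kappa_{ab\cdots}$ for the joint cumulants. By polarization, those of orders 4 and 5 vanish. The formula for cumulants of products reads
$$\kappa(X_e^2,Z_1,\dots,Z_m)=\kappa(X_e,X_e,Z_1,\dots,Z_m)+\sum_{J\subset\{1,\dots,m\}}\kappa(X_e,Z_J)\,\kappa(X_e,Z_{J^c}).$$
The left side sums to 0 over $e$, by bounded convergence and because $\|X\|^2$ is constant.

Taking $Z=(X_a,X_b,X_c)$ gives $2(v_a+v_b+v_c)\kappa_{abc}=0$. Since $\kappa_{abc}=0$ when $v_a=0$, all third cumulants vanish. Taking $Z=(X_a,X_a)$ then gives $2v_a^2=0$. ∎

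*Proof of Theorem 3.* Given $U_i$, the degree $D_i$ is binomial with parameters $n-1$ and $d(U_i)$. So $\max_i|D_i-nd(U_i)|\le\sqrt n\log n$ with probability tending to 1. If the support of $\nu$ does not have exactly $K$ points, it follows that $\mathbb P(T_n=\infty)\to1$. If it has $K$ points $d_k$, the groups are the sets $\{i:d(U_i)=d_k\}$ with probability tending to 1. The null distribution is derived from this in Appendix A.2.

Suppose that $\nu$ has $K$ support points and $\Phi\notin\mathcal B_K$. Put $X(u)=\Phi(u,\cdot)-d(u)\in L^2(\lambda)$. There is a class $\Omega_k=\{d=d_k\}$ on which $X$ is not almost everywhere constant, since otherwise $\Phi\in\mathcal B_K$ by symmetry. Let $U$ have law $\lambda(\cdot\mid\Omega_k)$, and let $\xi$ be an independent standard normal variable. For $g\in L^5(\lambda)$ and $r\le5$, let $P_r(g)$ be the $r$-th cumulant of $g(U)+\sigma(U)\xi$. Each $P_r$ is a continuous polynomial on $L^5$.

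Bounded i.i.d. vectors in $L^5$ satisfy the central limit theorem (Hoffmann-Jørgensen and Pisier, 1976). So $G_n$ converges in law in $L^5$ to a centered Gaussian vector $G$, whose Cameron–Martin space is
$$\mathcal H=\{\langle X(\cdot),z\rangle:z\in L^2(\lambda)\}.$$
Appendix A.3 shows that
$$n^{-r/2}\,\widehat\kappa_{r,k}=P_r(G_n)+o_P(1),\qquad2\le r\le5.\tag{10}$$
It therefore suffices to show that $P_4(G)\ne0$ almost surely, or that $P_5(G)\ne0$ almost surely.

Suppose that $P_4$ and $P_5$ both vanish on $\mathcal H$. Since $P_4(0)=3\operatorname{Var}\sigma^2(U)$, the variable
$$\sigma^2(U)=d_k(1-d_k)-\|X(U)\|^2$$
is constant. For $r\ge3$, $P_r(g)$ is then the $r$-th cumulant of $g(U)$. By Lemma 4, $X(U)$ is constant, a contradiction. So one of the two polynomials, say $P$, is not identically zero on $\mathcal H$.

We use two standard facts (Bogachev, 1998). The vector $G$ lies almost surely in the closure $\overline{\mathcal H}$. For each nonzero $h\in\mathcal H$, we can write $G=G'+\zeta h$, where $\zeta$ is a nondegenerate normal variable independent of $G'$. Choose such an $h$ at which the leading homogeneous part of $P|_{\overline{\mathcal H}}$ is nonzero. Then $t\mapsto P(G'+th)$ is almost surely a nonzero polynomial, and hence $P(G)\neq0$ almost surely. ∎

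**Remark 1.** For $K=1$, Theorem 3 tests the Erdős–Rényi model against every nonconstant graphon. This includes regular graphons, under which each degree has exactly the binomial law of the null model. For two equal blocks with connection probabilities $p\pm\epsilon$, one finds $P_4(G)=-2\epsilon^4\zeta^4$ with $\zeta$ standard normal. The signal is of fourth order, so weak communities require large graphs.

**Corollary 2.** *Let $\Phi^0$ satisfy Assumption 2 and let $0<\alpha<1$. There is a degree-based test of $EG(\Phi^0)$ with asymptotic level $\alpha$ that is consistent against every other graphon model if and only if $\Phi^0$ is a stochastic block model.*

*Proof.* Let $\Phi^0$ be the block model $(w,\pi)$, with blocks ordered by expected degree. Let $\overline D_k$ be the mean degree in group $k$. Reject if $T_n$ exceeds the $1-\alpha$ quantile of $\chi^2_{2K}$, or if for some $k$
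$$|n_k-nw_k|>n^{3/4}\qquad\text{or}\qquad\Big|\overline D_k-\sum_l\pi_{kl}n_l\Big|>n^{1/4}.$$
Under a model $(w',\pi')\in\mathcal B_K$, we have $\overline D_k=\sum_l\pi'_{kl}n_l+O_P(1)$. The level therefore tends to $\alpha$. Theorem 3 handles alternatives outside $\mathcal B_K$, and the first inequality handles $w'\ne w$. If $w'=w$ and $\pi'\ne\pi$, then for some $k$ the sum $\sum_l(\pi'_{kl}-\pi_{kl})n_l$ either is of order $n$ or has nondegenerate normal fluctuations of order $\sqrt n$. The second inequality detects this.

If $\Phi^0$ is not a block model, $\Omega$ contains an interval. Replace it by two free copies with density $f/2$, which does not change the model. Let $g$ be a nonzero smooth function, supported in the interiors of the two copies, that takes opposite values on them. Put $H(u,v)=g(u)g(v)$ and $\Phi^1=\Phi^0+H$.

By antisymmetry, $\int g\,d\lambda=0$ and $\mathcal K_{\Phi^0}g=0$, and the rows of the graphon are unchanged on $S$. For $g$ small in $C^1$, Proposition 1 applies and gives contiguity. The two graph models differ: $g$ is orthogonal to every row of $\Phi^0$, so the density of 4-cycles increases by $\|g\|_2^8$. ∎

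### 3.4 Case of arbitrary degree laws

For the EDD model we can drop all smoothness assumptions. The *joint degree measure* of $\Phi$ is the image of $\Phi(u,v)\,\lambda(du)\lambda(dv)$ under $(u,v)\mapsto(d(u),d(v))$. It describes the expected degrees at the two ends of an edge, which are independent under EDD.

**Theorem 4.** *Let $\Phi^0$ be an EDD graphon with values in $[c,1-c]$ and arbitrary degree law $\nu$.*

*(i) Suppose that $\nu$ dominates no positive multiple of Lebesgue measure on any interval. Then one degree-based test has level tending to 0 and is consistent against every graphon with a different joint degree measure.*

*(ii) Otherwise, some graphon with a different joint degree measure has a degree sequence contiguous to that of $\Phi^0$.*

*Proof.* (i) We first show that the pairs $(\psi,\psi')$, with $\psi$ smooth, are dense in $L^2(\nu)\times L^1(\nu)$. The argument is related to Hamza's closability criterion (see Fukushima, Oshima and Takeda, 2011).

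If $(a,b)\in L^2(\nu)\times L^\infty(\nu)$ annihilates these pairs, then $(b\nu)'=a\nu$ as distributions. So $b\nu=B(x)\,dx$ with $B(x)=\int_{(-\infty,x]}a\,d\nu$. If the right-continuous function $B$ were nonzero somewhere, then $\|b\|_\infty\nu\ge|B|\,dx$ would contradict the hypothesis. Thus $a=b=0$, and density follows from the Hahn–Banach theorem.

Alternatives with a different degree law are detected by rejecting when the empirical law of the $D_i/(n-1)$ is at $L^1$-Wasserstein distance more than $n^{-1/4}$ from $\nu$. Now let $\Phi$ be any graphon with degree law $\nu$, and write $\Phi g=\int\Phi(\cdot,v)g(v)\,\lambda(dv)$. Then
$$Z_n(\psi):=n^{-1/2}\sum_i\Big(\psi\Big(\frac{D_i}{n-1}\Big)-\int\psi\,d\nu\Big)=\mathbb G_n\big(\psi\circ d+\Phi(\psi'\circ d)\big)+O_{L^1}\big(n^{-1/2}\|\psi\|_{C^2}\big).$$
This expansion underlies the central limit theorem of Delmas, Dhersin and Sciauveau (2021). To check it, note that the first-order Taylor term is
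$$\frac1{\sqrt n\,(n-1)}\sum_{i\ne j}\psi'(d(U_i))\,\big(Y_{ij}-d(U_i)\big).$$
After subtracting their conditional means given $U_j$, summands with different sets $\{i,j\}$ are orthogonal.

For each integer $r\ge0$, choose $\psi_{r,n}$ with $\|\psi_{r,n}\|_{C^2}=o(\sqrt n)$ and
$$\psi_{r,n}\to-x\,m_{r+1}/m_1\ \text{ in }L^2(\nu),\qquad\psi_{r,n}'\to x^r\ \text{ in }L^1(\nu).$$
Since $\|\Phi g\|_\infty\le\|g\|_1$, we get $Z_n(\psi_{r,n})=\mathbb G_n\rho_r+o_P(1)$, where $\rho_r=\Phi(d^r)-d\,m_{r+1}/m_1$ has mean zero. Under $\Phi^0$, all $\rho_r$ vanish. Conversely, if all $\rho_r$ vanish, the joint degree measures of $\Phi$ and $\Phi^0$ have the same moments and coincide.

So $\sum_r2^{-r}\min(1,|Z_n(\psi_{r,n})|)$ tends to 0 in probability under the null, while under each remaining alternative some $Z_n(\psi_{r,n})$ has a nondegenerate normal limit. Reject also when this sum exceeds $\epsilon_n$, where $\epsilon_n\to0$ slowly enough for the null.

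(ii) Suppose that $\nu\ge\epsilon\,dx$ on a compact interval $J$. Take one free component $J$ with density $\epsilon$. Take one frozen component, the convex hull of the support of $\nu$, carrying $\nu-\epsilon1_J\,dx$. Let $g\ne0$ be smooth, small in $C^1$, supported in the interior of the free component, and of integral zero. Then $\mathcal K_{\Phi^0}g(x)=(x/m_1)\int g\,d\lambda=0$. Proposition 1 applies with $H(u,v)=g(u)g(v)$ and $\Phi^1=\Phi^0+H$. The joint degree measure changes by $\epsilon^2g(x)g(y)\,dx\,dy\ne0$. ∎

**Remark 2.** Part (i) applies to every singular degree law, whether discrete or continuous.

**Remark 3.** We have not classified pairs of non-canonical graphons, nor computed the best limiting power in the contiguous case. Block models with tied expected degrees lie outside $\mathcal B_K$, and the test of Theorem 3 treats them as alternatives.

## A Appendix

### A.1 Proof of Lemma 1

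We use the second order Poincaré inequality.

**Theorem 5** (Chatterjee, 2009). *Let $\xi$ be a standard Gaussian vector and $F$ a polynomial with $s^2=\operatorname{Var}F(\xi)>0$. The total variation distance between $F(\xi)$ and the normal law with the same mean and variance is at most*
$$2\sqrt5\,s^{-2}\,\big(\mathbb E\|\nabla F\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|_{op}^4\big)^{1/4}.$$

Let $\varphi(t)=\mathbb Ee^{\mathrm i\langle t,D-k\rangle}$, so that $(2\pi)^n\mathbb P(D=k)$ is the integral of $\varphi$ over the torus. We have $|\varphi|\le e^{-A}$, where
$$A(t)=\sum_{i<j}v_{ij}\big(1-\cos(t_i+t_j)\big).$$
Both $\varphi$ and $A$ are invariant under $t\mapsto t+\pi\mathbf 1$.

*Localization.* Let $\rho$ be the probability measure on the torus with density proportional to $e^{-A}$. Since $A\le1$ when $\|t\|_\infty\le1/n$,
$$\rho(A>n\log^2n)\le e\,(\pi n)^ne^{-n\log^2n}\to0.$$
Write $e^{\mathrm it_j}=a_j+\mathrm ib_j$, and let $\bar a$ be the mean of the $a_j$. Then
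$$2\sum_{i<j}\big(1-\cos(t_i+t_j)\big)=\sum_{i<j}\big((a_i-a_j)^2+(b_i+b_j)^2\big)\ge(n-2)\sum_j|e^{\mathrm it_j}-\bar a|^2.$$
Let $\varsigma=\pm1$ be the sign of $\bar a$, so that $|\varsigma-\bar a|\le|e^{\mathrm it_j}-\bar a|$. On $\{A\le n\log^2n\}$ we get $\sum_j|e^{\mathrm it_j}-\varsigma|^2\le C\log^2n$. Hence, by the Cauchy–Schwarz inequality, $h_i=\sum_jv_{ij}e^{\mathrm it_j}$ satisfies $|h_i-\varsigma V_i|\le C\sqrt n\log n$ for all $i$.

Under $\rho$, the conditional density of $t_i$ given the other coordinates is proportional to $\exp\{|h_i|\cos(t_i+\arg h_i)\}$. When $|h_i|\ge V_i/2$, it gives mass $o(1/n)$ to the points at distance more than $n^{-1/2}\log n$ from $-\arg h_i$. Let $B=\{\|t\|_\infty\le C'n^{-1/2}\log n\}$ with $C'$ large. A union bound gives $\rho(B\cup(B+\pi\mathbf 1))\to1$. Therefore
$$(2\pi)^n\,\mathbb P(D=k)=2\int_B\varphi+o(1)\int_Be^{-A}.\tag{11}$$

*Expansion.* Let $\Sigma=\operatorname{Cov}D$, so that $t^\top\Sigma t=\sum_{i<j}v_{ij}(t_i+t_j)^2\ge c(1-c)(n-2)\|t\|^2$. Uniformly on $B$,
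$$\varphi=\exp\{-\tfrac12t^\top\Sigma t+\mathrm iF_3+F_4+o(1)\},\qquad e^{-A}=\exp\{-\tfrac12t^\top\Sigma t+\widetilde F_4+o(1)\}.$$
Here $F_3=\langle\mu-k,t\rangle-\frac16\sum_{i<j}\kappa_{ij}(t_i+t_j)^3$, while $F_4$ and $\widetilde F_4$ are linear combinations of the $(t_i+t_j)^4$ with bounded coefficients. Take $t=\Sigma^{-1/2}\xi$ with $\xi$ standard Gaussian. Then $\mathbb Et_i^2=O(1/n)$ and $\mathbb P(t\in B)\to1$.

On the convex set $\{t\in B\}$, $F_4$ is $O(n^{-1/2}\log^3n)$-Lipschitz in $\xi$. Extend it with the same Lipschitz constant, and let $m$ be the mean of the extension. Gaussian concentration gives $\mathbb E\,1_B|e^{F_4-m}-1|\to0$. We have $m=O(1)$ because $\mathbb E|F_4|=O(1)$. The same argument applies to $\widetilde F_4$.

The polynomial $F_3$ has mean zero and satisfies
$$\|\nabla_\xi F_3\|^2\le C\Big(M^2+n\sum_it_i^4\Big),\qquad\|\nabla_\xi^2F_3\|_{op}\le C\|t\|_\infty.$$
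So its variance $s^2$ is bounded, and $\mathbb Ee^{\mathrm iF_3}=e^{-s^2/2}+o(1)$. This follows from Theorem 5 along subsequences where $s$ is bounded below, and is immediate when $s\to0$. By (11),
$$\mathbb P(D=k)=2\,(2\pi)^{-n/2}(\det\Sigma)^{-1/2}\big(e^{m-s^2/2}+o(1)\big).$$

Finally, $\det\Sigma=\det(I+R)\prod_iV_i$, where $R_{ij}=v_{ij}/\sqrt{V_iV_j}$. The matrix $R$ has zero trace and bounded Frobenius norm, and the eigenvalues of $I+R$ are bounded away from 0. Hence $\log\det(I+R)=O(1)$. ∎

### A.2 Null distribution in Theorem 3

Condition on the block labels, with $n_k/n\to w_k$. If each $X_i$ is a function of the edges at node $i$, then
$$\operatorname{Var}\sum_iX_i\le2\sum_i\operatorname{Var}X_i.\tag{12}$$
Indeed, in the Hoeffding decomposition, a nonempty set of edges occurs in at most two of the $X_i$. This is a case of the variance drop lemma of Madiman and Barron (2007).

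Put $\epsilon_{ij}=(Y_{ij}-p_{ij})/\sqrt{V_i}$ and $z_i=\sum_{j\neq i}\epsilon_{ij}$. Since $\mu_i$ and $V_i$ are constant on each block, $T_n$ is unchanged if the empirical cumulants are computed from the $z_i$. Let $He_r$ be the Hermite polynomials, and let $M_{r,k}$ be the average of $He_r(z_i)$ over block $k$.

The mean of $He_r(z_i)$ is 0 for $r=1,2$. For $r=3,4,5$, it is the $r$-th cumulant of $z_i$, which is $O(n^{1-r/2})$. By (12), $M_{r,k}=O_P(n^{-1/2})$ for $1\le r\le5$. The empirical cumulant generating function in block $k$ is
$$\frac{t^2}2+\log\Big(1+\sum_{r\ge1}M_{r,k}\frac{t^r}{r!}\Big).$$
It follows that $\widehat\kappa_{r,k}/\widehat\kappa_{2,k}^{\,r/2}=M_{r,k}+O_P(1/n)$ for $r=4,5$.

Let $E_{r,i}$ be the sum of $\epsilon_{ij_1}\cdots\epsilon_{ij_r}$ over distinct $j_1,\dots,j_r$. By Newton's identities, it is a polynomial in the power sums $\sum_j\epsilon_{ij}^q$, and this polynomial equals $He_r(z)$ at $(z,1,0,\dots,0)$. The second power sum tends to 1 and the higher ones tend to 0, in every $L^p$. So $\|He_r(z_i)-E_{r,i}\|_2\to0$ uniformly in $i$. For $r=4,5$, this difference has mean $O(1/n)$, and (12) gives
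$$\sqrt{n_k}\,M_{r,k}=S_{r,k}+o_P(1),\qquad S_{r,k}=n_k^{-1/2}\sum_{i\text{ in block }k}E_{r,i}.$$

The $S_{r,k}$ are orthogonal, with variances tending to $r!$. Their joint normality follows from the usual moment argument for centered subgraph counts (compare Janson and Nowicki, 1991). Each is a sum over stars, and a star on $r+1$ nodes has coefficient $O(n^{-(r+1)/2})$. In a mixed moment, a family of stars contributes only if it covers each of its edges, and hence each of its nodes, at least twice. The families that cover some node three or more times contribute $O(n^{-1/2})$ in total. In the other families, connectedness forces the stars to coincide in pairs. This gives Wick's formula in the limit.

The $2K$ variables $S_{r,k}/\sqrt{r!}$ are therefore asymptotically independent and standard normal, and $T_n$ converges to $\chi^2_{2K}$. ∎

### A.3 Proof of (10)

For $U_i\in\Omega_k$, write
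$$z_i=\frac{D_i-nd_k}{\sqrt n}=G_n(U_i)+\zeta_i+O(n^{-1/2}),\qquad\zeta_i=\frac{D_i-\mathbb E(D_i\mid U)}{\sqrt n}.$$
All moments of $z_i$, $G_n(U_i)$ and $G_n(u)$ are bounded, uniformly in $n$ and $u$. Given $U$, the variance of $\zeta_i$ is $\sigma^2(U_i)+o_P(1)$ uniformly in $i$, and its higher cumulants are $O(n^{-1/2})$. Put $\Psi(g,u)=1_{\Omega_k}(u)\,\mathbb E(g+\sigma(u)\xi)^r$. Applying (12) given $U$ yields
$$\frac1n\sum_{i:U_i\in\Omega_k}z_i^r=\frac1n\sum_i\Psi(G_n(U_i),U_i)+o_P(1).$$

Let $\Delta_i=\Psi(G_n(U_i),U_i)-\int\Psi(G_n(u),u)\,\lambda(du)$. Removing the terms with indices $i$ and $j$ from $G_n$ changes it by at most $2/\sqrt n$, uniformly. After this removal, $\Delta_i$ and $\Delta_j$ are independent and centered given the other latent variables. Hence $\mathbb E\Delta_i\Delta_j=O(n^{-1/2})$ for $i\ne j$, and $n^{-1}\sum_i\Delta_i\to0$ in $L^2$.

Since $n_k/n\to\lambda(\Omega_k)$, the empirical moments of the $z_i$ in group $k$ agree, up to $o_P(1)$, with the moments of $g(U)+\sigma(U)\xi$ at $g=G_n$. These moments are tight, and cumulants are polynomials in the moments, so (10) follows. ∎
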